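# The Reference Counts: What Displacement Probes Can Approximate in Weight-Space Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-layer probing predicts a model's attributes from the responses of one weight matrix, and recent work improves it by subtracting a reference. The theory of these methods describes which weights their responses can separate. We ask which attributes the nonlinear probing network can approximate, and how many references this takes. With references subtracted before the responses are formed, and without standardization, networks of order $k$ approximate exactly the continuous functions annihilated by all $(k+1)\times(k+1)$ minors of the matrix of partial derivatives. Our main result is that, for fixed $k\ge2$ and large square layers, reaching all such polynomials of degree $d$ takes $k^{2d}$ references, up to factors polynomial in $d$. This number does not grow with the width of the layer, and for Gram responses it is $4^d$. No finite number of references gives universal approximation, even if they are learned and all orders are allowed. Finally, the share of a random degree-$d$ attribute that order $k$ explains in a wide layer undergoes a Tracy–Widom transition at $k=2\sqrt d$.

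## 1 Introduction

Weight-space learning treats trained networks as data. Within a Model Tree, a family of checkpoints fine-tuned from one root, attributes such as the training classes can be predicted from the responses of a single weight matrix $W$ to learned probes.

ProbeX (Horwitz et al., 2025) uses first-order responses, and MVProbe (Heo et al., 2026) adds Gram responses. Shin et al. (2026) subtract a pretrained or learned reference, obtaining DSProbe and R-DSProbe. They also determine when responses of order $k$ separate matrices that lower orders confuse, and they suggest using more than one reference matrix. Separation, however, says little about their predictor. That predictor passes each projected response through one ReLU and is linear afterwards, so it may fail to approximate a function even when the responses determine $W$.

We study the predictor itself, and find that it matters *when* the reference is subtracted. The Gram displacement $W^\top W-R^\top R$ differs from the raw Gram by a constant. The Gram of the displacement, $(W-R)^\top(W-R)$, gives new features for each $R$. References of this second kind are a resource, and we determine what they provide and how many are needed.

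We make three contributions.

- We characterize what order-$k$ probing can approximate with unlimited references (Theorem 1), and compute the share of a random attribute that it explains (Corollary 1).
- We prove upper and lower bounds on the number of references needed at degree $d$. Both are independent of the width, and for fixed $k$ they match up to polynomial factors in $d$ (Theorem 2).
- We prove limits that hold with learned references and with standardization (Theorems 3 and 4). For example, on a $768\times768$ layer, R-DSProbe cannot approximate almost any cubic form, however many probes it has.

## 2 Related Work

### 2.1 Expressivity in Weight-Space Learning

Horwitz et al. (2025, Proposition 1) show that probing with linear encoders represents every linear function of $W$. Heo et al. (2026, Theorem 4.1) and Shin et al. (2026, Theorem 2) prove separation results for second and higher orders. Dayan et al. (2026) study universality of permutation-equivariant metanetworks. Sarangi et al. (2026) prove that finitely many probes give universal approximation when an MLP processes the responses jointly.

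With such a joint encoder, universality follows from separation. We consider the per-probe encoder of ProbeX and DSProbe, for which this implication fails. To our knowledge, its approximation power with Gram or higher-order responses has not been characterized, and no bound on the number of references was known.

### 2.2 Ridge Functions and Determinantal Equations

First-order features are ridge functions with rank-one directions. The case $k=1$ of Theorem 1 is therefore essentially classical (Vostrecov & Kreines, 1961; Lin & Pinkus, 1993), and its equations are those of John (1938). Higher minors appear in range theorems for matrix Radon transforms (Gonzalez & Kakehi, 2006). Over finite fields, Childs et al. (2021) relate the number of matrix–vector queries to the rank of Fourier frequencies, in the spirit of our Lemma 3. Asking which references suffice is analogous to asking which centers make radial functions complete (Agranovsky & Quinto, 1996).

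### 2.3 Algebraic Techniques

We borrow three standard devices: preserving an extremal monomial under substitution, as in polynomial identity testing (Shpilka & Yehudayoff, 2010); greedy covering by group translates; and the dimension count that gives common multiples of differential operators (see Coutinho, 1995).

## 3 Background

### 3.1 Probing Networks

For $X\in\mathbb R^{m\times n}$, let $M_1(X)=X$, $M_2(X)=X^\top X$, $M_3(X)=XX^\top X$, and so on. A *branch* of order $j$ with *reference* $R$ has response
$$
\Phi=M_j(X)\mathbf U+\mathbf C\qquad\text{or}\qquad \Phi=M_j(X^\top)\mathbf U+\mathbf C,\qquad X=W-R,
$$
where $\mathbf U$ is a probe matrix and $\mathbf C$ is a constant *offset*. Its features are the entries of $\operatorname{ReLU}(\mathbf V^\top\Phi)$. We place no limit on the numbers of columns of $\mathbf U$ and $\mathbf V$. A *standardized* branch first replaces $\Phi$ by $(\Phi-\mu)/(\sigma+\epsilon)$, where $\mu$ and $\sigma$ are the mean and standard deviation of its entries and $\epsilon>0$.

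A *network* is an affine function of the features of finitely many branches. It has *order $k$* if each branch has order at most $k$. It is *plain* if no branch is standardized.

This covers the classifier logits of Shin et al. (2026, Appendix C). In our terms, R-DSProbe has four standardized branches. Two have order one, reference $W_*$ and no offset. Two have order two, reference $0$, and offsets $-W_*^\top W_*\mathbf U_H$ and $-W_*W_*^\top\mathbf U_Z$.

Fix a nonempty convex open set $\Omega\subseteq\mathbb R^{m\times n}$, such as a ball around the root $W_{\rm pre}$. An *attribute* is a continuous function on $\Omega$. A class of functions *reaches* an attribute if some sequence in the class converges to it uniformly on compact subsets of $\Omega$.

### 3.2 Polynomials of Bounded Rank

Write $\langle G,W\rangle=\operatorname{tr}(G^\top W)$, extended bilinearly to complex matrices. Let $\mathcal H_d$ be the space of real forms (homogeneous polynomials) of degree $d$ in $W$, and define
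$$
\mathcal P_{k,d}=\operatorname{span}\{\langle G,W\rangle^d: G\text{ real},\ \operatorname{rank}G\le k\},\qquad \mathcal P_k=\bigoplus_{d\ge0}\mathcal P_{k,d}.
$$
The pairing $(p,f)\mapsto p(\partial)f$ is an inner product on $\mathcal H_d$, and
$$
p(\partial)\langle G,W\rangle^d=d!\,p(G).\tag{1}
$$
Thus $\mathcal P_{k,d}$ is the orthogonal complement of the forms that vanish on matrices of rank at most $k$.

### 3.3 Classical Results

For a partition $\lambda\vdash d$, let $\ell(\lambda)$ be its number of rows, $f^\lambda$ its number of standard tableaux, and $\mathbb S_\lambda$ its Schur functor. We use the following facts.

**(F1)** The polynomials vanishing on matrices of rank at most $k$ form the ideal generated by the minors of size $k+1$. Moreover (De Concini et al., 1980; Fulton & Harris, 1991, §6.1),
$$
\dim\mathcal P_{k,d}=\sum_{\ell(\lambda)\le k}s_\lambda(m)s_\lambda(n),\qquad s_\lambda(n):=\dim\mathbb S_\lambda\mathbb C^n=\frac{f^\lambda}{d!}\prod_{(i,j)\in\lambda}(n+j-i).
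$$

**(F2)** The number $\mathrm{Av}_k(d):=\sum_{\ell(\lambda)\le k}(f^\lambda)^2$ counts the permutations of $d$ letters with no increasing subsequence of length $k+1$ (Schensted, 1961). With (F1), as $m,n\to\infty$,
$$
\dim\mathcal P_{k,d}=(\mathrm{Av}_k(d)+o(1))\,(mn)^d/d!^2.\tag{2}
$$

**(F3)** Functorially in $E$, one has $\operatorname{Sym}^d(E\otimes\mathbb C^k)=\bigoplus_{\ell(\lambda)\le k}\mathbb S_\lambda E\otimes\mathbb S_\lambda\mathbb C^k$. For $t\ge2\ell(\lambda)$, the traceless tensors in $\mathbb S_\lambda\mathbb C^t$ form an irreducible representation $\mathbb S_{[\lambda]}$ of $O(t)$ (Fulton & Harris, 1991, §§6.1, 19.5).

**(F4)** On a convex open set, every smooth solution of a homogeneous linear system of differential equations with constant coefficients is a locally uniform limit of sums of exponential-polynomial solutions (Hörmander, 1990, §7.6).

## 4 Motivation

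**Does separating the leaves suffice to predict their attributes?**

With $n$ probes, the first-order response can determine $W$. Yet every function $\phi(v^\top Wu)$ is annihilated by $\partial_{11}\partial_{22}-\partial_{12}\partial_{21}$. Plain first-order networks therefore cannot reach the minor $W_{11}W_{22}-W_{12}W_{21}$. For $m,n\ge4$, this minor remains out of reach after adding plain Gram displacements and their analogues $M_j(W)-M_j(W_*)$ of every order (Appendix C.2).

**Does it matter when the reference is subtracted?**

Let $R=e_1e_2^\top+e_2e_1^\top$ and $q_t=e_1^\top(W-tR)^\top(W-tR)e_2$. Then $q_t=q_0-t(W_{11}+W_{22})$, so
$$
q_1^2+q_{-1}^2-2q_0^2=2(W_{11}+W_{22})^2.
$$
The minor differs from $(W_{11}+W_{22})^2$ by an element of $\mathcal P_1$. Three references subtracted before the Gram is formed therefore suffice to reach it.

A wide layer has about $n^4/4$ such minors, so one might expect the number of references to grow with $n$. We show that it does not.

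## 5 Method

### 5.1 Differencing the References

We use the symmetric lifting $B_X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ of Shin et al. (2026, Lemma 1). Placing $u$ and $v$ in the appropriate summands gives
$$
q_{u,v}(X):=v^\top M_k(X)u=v^\top B_X^ku.
$$
Put $x_t=B_A^tu$ and $y_t=B_A^tv$, each regarded as a vector in the summand containing it. The product rule gives
$$
\nabla q_{u,v}(A)=\sum_{\substack{0\le t<k\\ t\text{ even}}}y_{k-1-t}\,x_t^\top+\sum_{\substack{0\le t<k\\ t\text{ odd}}}x_t\,y_{k-1-t}^\top=PQ^\top.\tag{3}
$$
Here $P$ and $Q$ have $k$ columns each, which together are the $2k$ vectors $x_t,y_t$.

Finite differences in the reference, as in Section 4, isolate the powers $\langle\nabla q_{u,v}(A),W\rangle^d$. The dependence on $(A,u,v)$ is polynomial, so complex values can be used even though the network is real.

### 5.2 Sharing References Across a Wide Layer

With a complex symmetric nilpotent $A$, varying only $u$ and $v$ produces in the limit every rank-$k$ direction in a block of size about $(n/k)\times(n/k)$. A block of this size contains about a $k^{-2d}$ fraction of the monomials of degree $d$, which suggests the count $k^{2d}$.

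The difficulty is that the form $x^\top y$ nearly vanishes on the row and column spaces of these blocks, so they are not coordinate blocks. Appendix B constructs a family of such spaces that misses no polynomial and whose size does not depend on $n$.

## 6 Results

### 6.1 Main Results

**Theorem 1 (Closure at order $k$).** Let $k\ge1$. For an attribute $f$, the following are equivalent.

1. Plain networks of order $k$ reach $f$.
2. For every set $\alpha$ of $k+1$ rows and every set $\beta$ of $k+1$ columns, in the sense of distributions on $\Omega$,
$$
\det\left(\frac{\partial}{\partial W_{ij}}\right)_{i\in\alpha,\,j\in\beta}f=0.\tag{4}
$$
3. Finite sums $\sum_l g_l(W\mathbf U_l)$, with $g_l$ continuous and $\mathbf U_l\in\mathbb R^{n\times k}$, reach $f$.

The references in statement 1 may be confined to any nonempty open set. The polynomials reached are exactly those in $\mathcal P_k$. All attributes are reached if and only if $k\ge\min(m,n)$.

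For $n\times n$ layers, let $N_k(d,n)$ be the least $s$ such that plain networks of order $k$, each with at most $s$ distinct references, reach every polynomial in $\mathcal P_k$ of degree at most $d$. The references may depend on the attribute and vary along the approximating sequence.

**Theorem 2 (Number of references).** There is an absolute constant $c$ such that, for all $k,d\ge2$ and all sufficiently large $n$,
$$
k^{2d}(kd)^{-ck^2}\ \le\ \frac{\mathrm{Av}_k(d)}{2k}\ \le\ N_k(d,n)\ \le\ k^{2d}(kd)^{ck^2}.
$$
The upper bound holds for $n\ge8k^2d^5$. It is attained by one set of references that serves all the attributes and lies in any prescribed neighborhood of $W_{\rm pre}$.

For Gram responses the count is $4^d$ up to polynomial factors. Taking $k=d$ shows that *all* polynomials of degree at most $d$ can be reached with a number of references depending only on $d$.

### 6.2 A Fixed Number of Branches

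The lower bound comes from a statement that also allows standardization.

**Theorem 3 (Branch bound).** On $n\times n$ layers, consider networks of order $k$ with at most $b$ branches, standardized or not. The forms in $\mathcal H_d$ that they reach lie in a semialgebraic set of dimension at most $b\,\Gamma(d,n)$, where
$$
\Gamma(d,n)=4n^2+\sum_{a=0}^d\binom{d-a+2}{2}\binom{n+a-1}{a}^2.
$$

For the ViT layers probed by Shin et al., $4\,\Gamma(3,768)<2.3\times10^{16}$, whereas $\dim\mathcal P_{2,3}>2.8\times10^{16}$. Thus R-DSProbe misses almost every cubic form. This remains true within the space of cubics that plain Gram branches reach with enough references.

### 6.3 No Finite Number of References Is Enough

**Theorem 4 (Non-universality).** Let $m,n\ge5$ and $s\ge1$. Consider networks with at most $s$ distinct references each, and with any number of branches of any orders. Branches may be standardized, provided that standardized branches of odd order have no offset. Some polynomial is not reached by this class.

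This class contains DSProbe, R-DSProbe, and the third- and fourth-order variants tested by Shin et al.

### 6.4 The Share of a Random Attribute

Let $W=W_{\rm pre}+\Delta$, where $\Delta$ has the standard Gaussian density $\gamma$. For $p\in\mathcal H_d$ with $d\ge1$, the Hermite polynomial $\mathrm{He}_p=\gamma^{-1}p(-\partial)\gamma$ has mean zero and variance $\|p\|^2$. Draw $p$ uniformly from the unit sphere, and define the explained variance
$$
\mathrm{EV}_k(d)=1-\mathbb E_p\inf_f\mathbb E_\Delta\big(\mathrm{He}_p(\Delta)-f(W)\big)^2,
$$
where $f$ ranges over plain networks of order $k$.

**Corollary 1 (Explained variance).** We have $\mathrm{EV}_k(d)=\dim\mathcal P_{k,d}/\dim\mathcal H_d$. As $m,n\to\infty$, this tends to $\mathrm{Av}_k(d)/d!$.

| Order | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| 1 | 1/2 | 1/6 | 1/24 | 1/120 |
| 2 | 1 | 5/6 | 14/24 | 42/120 |
| 3 | 1 | 1 | 23/24 | 103/120 |

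*Table 1: Explained variance in the wide limit.*

By Baik et al. (1999), for $k=\lfloor2\sqrt d+td^{1/6}\rfloor$ the ratio $\mathrm{Av}_k(d)/d!$ tends to the Tracy–Widom distribution function $F_2(t)$ as $d\to\infty$. Reaching every polynomial of degree $d$ requires order $d$, while explaining most of a random one requires order about $2\sqrt d$.

## 7 Discussion

Order and references are separate resources. No number of references lets a plain network of order $k$ escape the equations (4), and no order compensates for a bounded number of references. With enough references, order $k$ is worth exactly as much as mixing $k$ first-order probes before the nonlinearity.

Shin et al. argue from ablations that their gains do not come from added capacity. For plain networks with free offsets this holds exactly, since their reference is absorbed into the offset. Subtracting references before the Gram is formed does add capacity, and Theorem 2 shows that their number need not grow with the layer.

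## 8 Conclusion

We characterized the attributes that order-$k$ probing can approximate, and showed that degree $d$ takes about $k^{2d}$ references regardless of width. No finite number suffices for all attributes.

These results concern approximation only. The constructions use cancellation and many probes, and we do not claim that training finds them or that benchmark labels require them. Theorems 1 and 2 assume plain networks. The bounds in Theorem 2 are for square layers, and they are close only when $d$ is large relative to $k$. Encoders that mix all probes before the nonlinearity are outside the negative results.

## Appendix A. Proof of the Closure Theorem

### A.1 Preliminaries

For a set $\mathcal R$ of references, let $\mathcal V_k(\mathcal R)$ be the real span of all nonnegative integer powers of
$$
v^\top M_j(W-R)u\quad\text{and}\quad v^\top M_j((W-R)^\top)u,\qquad j\le k,\ R\in\mathcal R.
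$$
Offsets give each feature an arbitrary bias. On a compact interval, polynomials and combinations of shifted ReLUs approximate each other uniformly. Hence plain networks of order $k$ with references in $\mathcal R$ reach the same attributes as $\mathcal V_k(\mathcal R)$.

Formula (3) is *equivariant*. Suppose complex matrices $O_1,O_2$ satisfy $O_i^\top O_i=\mathrm{Id}$. Replace $A$ by $O_1AO_2^\top$, and multiply $u,v$ by the matrices for their summands. Then the gradient $G$ becomes $O_1GO_2^\top$.

**Lemma 1 (Differencing).** Let $d\ge1$, and let $L$ be a real space of matrices of dimension $l$. Every neighborhood of a matrix $R_0$ contains a set $\mathcal R$ of at most $(kd)^l$ references such that
$$
\langle\nabla q_{u,v}(A),W\rangle^e\in\mathcal V_k(\mathcal R)\otimes\mathbb C
$$
for all $e\le d$, all $A\in L\otimes\mathbb C$, and all complex $u,v$.

*Proof.* Let $\mathcal R$ be a small grid in $R_0+L$ with $d(k-1)+1$ points per axis. For real $u,v$ and $A\in L$, put
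$$
F(A)=\big(q_{u,v}(W-R_0-A)-q_{u,v}(-R_0-A)\big)^e .
$$
This polynomial in $W$ depends polynomially on $A$, with degree at most $e(k-1)$. It lies in $\mathcal V_k(\mathcal R)$ whenever $R_0+A\in\mathcal R$. By interpolation, all its coefficients as a polynomial in $A$ lie in $\mathcal V_k(\mathcal R)$.

Its component of degree $e(k-1)$ in $A$ is $\pm\langle\nabla q_{u,v}(A),W\rangle^e$. This expression is polynomial in $(A,u,v)$, so membership extends to complex values. ∎

**Lemma 2 (Attainable gradients).** If $k\le\min(m,n)$, every real matrix of rank at most $k$ equals $\nabla q_{u,v}(A)$ for some complex $A,u,v$.

*Proof.* By equivariance and the singular value decomposition, it suffices to obtain every diagonal $k\times k$ matrix. Take $A=\operatorname{diag}(\sigma_0,\dots,\sigma_{k-1})$, where $\sigma_a=\zeta^a$ and $\zeta$ is a primitive $k$-th root of unity. Then $x_t=A^tu$ and $y_t=A^tv$. Write $G=\nabla q_{u,v}(A)$.

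For odd $k$, set $v=u$. By (3),
$$
G_{ab}=u_au_b\sum_{i=0}^{k-1}\sigma_a^i\sigma_b^{k-1-i}=k\sigma_a^{k-1}u_a^2\,\delta_{ab}.
$$
For even $k$, (3) gives
$$
G_{ab}=(v_au_b+u_av_b)\sum_{i\text{ odd},\ i<k}\sigma_a^i\sigma_b^{k-1-i}.
$$
The sum vanishes unless $a=b$ or $|a-b|=k/2$. Set $v_a=u_a$ for $a<k/2$ and $v_a=-u_a$ otherwise. The first factor then vanishes when $|a-b|=k/2$, and $G_{aa}=\pm k\sigma_a^{k-1}u_a^2$.

In both cases, complex $u$ gives an arbitrary diagonal. ∎

**Lemma 3 (Order bounds rank).** For every $\mathcal R$, we have $\mathcal V_k(\mathcal R)\subseteq\mathcal P_k$.

*Proof.* Powers of linear forms span the forms of each degree. Hence there is a finite identity
$$
(x^\top y)^e=\sum_{i,i'}c_{ii'}(x^\top z_i)^e(z_{i'}^\top y)^e .
$$
Apply it at each of the $j-1$ junctions between matrix factors in $(v^\top M_j(X)u)^e$. The result is a linear combination of products $\prod_{t=1}^j(a_t^\top Xb_t)^e$.

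With $X=W-R$, each product is a polynomial in the $j$ linear forms $a_t^\top Wb_t$. It is therefore a combination of powers of $\langle\sum_t\xi_ta_tb_t^\top,W\rangle$, and these directions have rank at most $j$. The transposed case is the same. ∎

### A.2 Sufficiency

Let $\mathcal R$ be nonempty and open. Apply Lemmas 1 and 2 at order $\min(k,m,n)$ with $L=\mathbb R^{m\times n}$, for every $d$. Together with Lemma 3, this gives
$$
\mathcal V_k(\mathcal R)=\mathcal P_k.\tag{5}
$$
The polynomials in $W\mathbf U$ are spanned by powers of $\langle V\mathbf U^\top,W\rangle$. As $\mathbf U$ ranges over $\mathbb R^{n\times k}$, they too span $\mathcal P_k$. So statements 1 and 3 both say that $\mathcal P_k$ reaches $f$.

The system (4) is homogeneous in its order of differentiation, so the homogeneous Taylor components of an entire solution are solutions. By (1) and (F1), a real solution that is a form of degree $d$ belongs to $\mathcal P_{k,d}$.

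Now let $f$ satisfy (4), and fix a compact subset of $\Omega$. Mollification approximates $f$ there by smooth solutions defined on a convex neighborhood. By (F4), these are approximated by entire solutions. The real parts of the Taylor polynomials of those solutions lie in $\mathcal P_k$. Hence $\mathcal P_k$ reaches $f$.

### A.3 Necessity

The operator in (4) annihilates $\langle G,W\rangle^d$ whenever $\operatorname{rank}G\le k$. Distributional solutions are closed under locally uniform limits, so every attribute reached by $\mathcal P_k$ satisfies (4).

If $k\ge\min(m,n)$, the system is empty. Otherwise, the operator in (4) sends the corresponding minor of $W$ to $(k+1)!\ne0$. This proves Theorem 1. ∎

## Appendix B. Proof of the Reference-Count Theorem

We prove the upper bound by constructing blocks of directions and covering with them. We then prove Theorem 3 and deduce the lower bound. Throughout, $m=n$.

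### B.1 Sufficiency

Let $k,d\ge2$ and $n\ge8k^2d^5$, and put $h=\lfloor n/k\rfloor-1$. The *form rank* of a complex subspace $S$ is the rank of the bilinear form $x^\top y$ on $S$. The subspace is *isotropic* if its form rank is zero. We call $S\subseteq\mathbb C^n$ *admissible* if it has form rank at most $k$ and dimension at most $h$. We identify $S^k$ with the matrices whose $k$ columns lie in $S$.

#### Step 1: Obtain a block from few references

**Lemma 4 (Blocks).** For admissible $S,S'$, there is a real space $L$ of dimension at most $2k^2+2$ with the following property. If a polynomial $p$ vanishes on all gradients $\nabla q_{u,v}(A)$ with $A\in L\otimes\mathbb C$ and $u,v$ complex, then $p(PQ^\top)=0$ for all $P\in S^k$ and $Q\in S'^k$.

*Proof.* Choose a basis $w_0,\dots,w_{k-1}$ of $\mathbb C^k$ such that $w_a^\top w_b$ is $1$ when $a+b=k-1$ and $0$ otherwise. Define $\rho w_a=w_{a-1}$ for $a\ge1$, and $\rho w_0=0$. Then $\rho^\top=\rho$ and $w_0^\top w_0=0$. Write
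$$
\mathbb C^n=\mathbb C^k\oplus(\mathbb C^k\otimes\mathbb C^h)\oplus\mathbb C^{n-k-kh},\qquad S_0=\mathbb C^k\oplus(w_0\otimes\mathbb C^h).
$$

An admissible space is the orthogonal sum of a nondegenerate space of dimension at most $k$ and an isotropic space of dimension at most $h$. It therefore embeds isometrically in $S_0$. By Witt's extension theorem, $S\subseteq O_1S_0$ and $S'\subseteq O_2S_0$ for some $O_1,O_2\in O(n,\mathbb C)$.

The matrices
$$
O_1\big(A_0\oplus z\rho\otimes\mathrm{Id}\oplus0\big)O_2^\top,\qquad A_0\in\mathbb C^{k\times k},\ z\in\mathbb C,
$$
form a complex space of dimension $k^2+1$. Let $L$ be the span of the real and imaginary parts of a basis. We use only gradients at these matrices, so by equivariance we may assume $O_1=O_2=\mathrm{Id}$.

Let $G_0$ be a real invertible $k\times k$ matrix. By Lemma 2 and (3), $G_0=\nabla q_{u_0,v_0}(A_0)=P_0Q_0^\top$, where $P_0,Q_0$ are necessarily invertible. For arbitrary $\xi_a,\eta_a\in\mathbb C^h$, set
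$$
A=A_0\oplus\varepsilon^{-1}\rho\otimes\mathrm{Id},\qquad u=u_0\oplus\sum_{a=0}^{k-1}\varepsilon^aw_a\otimes\xi_a,\qquad v=v_0\oplus\sum_{a=0}^{k-1}\varepsilon^aw_a\otimes\eta_a,
$$
padded with zeros. As $\varepsilon\to0$, the second components of $x_t$ and $y_t$ tend to $w_0\otimes\xi_t$ and $w_0\otimes\eta_t$. Hence $p$ vanishes at
$$
\begin{pmatrix}P_0\\P_1\end{pmatrix}\begin{pmatrix}Q_0\\Q_1\end{pmatrix}^{\!\top}=\begin{pmatrix}G_0\\P_1Q_0^\top\end{pmatrix}\begin{pmatrix}\mathrm{Id}\\Q_1Q_0^{-1}\end{pmatrix}^{\!\top}
$$
for all $P_1,Q_1\in(w_0\otimes\mathbb C^h)^k$.

The lower blocks on the right are arbitrary. Since $p$ is a polynomial, $G_0$ may also be any complex matrix. This covers every product $PQ^\top$ with $P,Q\in S_0^k$ for which the upper block of $Q$ is invertible. Continuity gives the rest. ∎

#### Step 2: Detect polynomials in bounded dimension

**Lemma 5 (Small spaces).** Let $E=\mathbb C^t$ with $t\ge4kd$ even, and let $0\le e\le d$. There is a family $\mathcal E_e(E)$ of subspaces of form rank at most $k$, with
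$$
|\mathcal E_e(E)|\le\big(2^{e+1}e\ln(tk)+1\big)(d+1)^{k^2},
$$
such that no nonzero form of degree $e$ on $E^k$ vanishes on $S^k$ for every $S\in\mathcal E_e(E)$.

*Proof.* Call $Y\in E^k$ *null* if $Y^\top Y=0$. We first detect the forms that do not vanish on all null tuples.

Let $H=\bigoplus_{\lambda\vdash e,\ \ell(\lambda)\le k}\mathbb S_{[\lambda]}\otimes\mathbb S_\lambda\mathbb C^k$. Give it the orthogonal sum of $O(t)$-invariant product Hermitian inner products. For isotropic $I$, all tensors over $I$ are traceless, so (F3) gives $\operatorname{Sym}^e(I^k)\subseteq H$.

Fix an isotropic $I_0$ of dimension $t/2$. For $g\in O(t)$, let $\Pi_g$ be the orthogonal projector of $H$ onto $\operatorname{Sym}^e((gI_0)^k)$. By Schur's lemma, the Haar average of $\Pi_g$ acts on the summand indexed by $\lambda$ as the scalar
$$
\frac{s_\lambda(t/2)}{\dim\mathbb S_{[\lambda]}}\ \ge\ \frac{s_\lambda(t/2)}{s_\lambda(t)}\ \ge\ \Big(\frac12-\frac kt\Big)^e\ \ge\ 2^{-e-1}.
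$$
For any subspace $H'\subseteq H$ with projector $\Pi'$, some $g$ therefore satisfies
$$
\dim H'-\dim(H'\cap\ker\Pi_g)=\operatorname{rank}(\Pi_g\Pi')\ge\operatorname{tr}(\Pi_g\Pi')\ge2^{-e-1}\dim H'.
$$
Start from $H'=H$, whose dimension is at most $(tk)^e$, and iterate. We obtain at most $2^{e+1}e\ln(tk)+1$ isotropic spaces $I_l$ with $\sum_l\operatorname{Sym}^e(I_l^k)=H$. The columns of a null tuple span an isotropic space. Hence a form of degree $e$ that vanishes on every $I_l^k$ vanishes on every null tuple.

To pass to arbitrary tuples, write $\widehat T=T\oplus\mathrm{Id}_{t-k}$ for a $k\times k$ matrix $T$, and define
$$
\mathcal E_e(E)=\{\widehat TI_l: T\in\{0,\dots,d\}^{k\times k},\ \text{all }l\}.
$$
For $y,y'\in I_l$, we have $(\widehat Ty)^\top\widehat Ty'=y^\top(\widehat T^\top\widehat T-\mathrm{Id})y'$. So these spaces have form rank at most $k$.

Suppose a form $p$ of degree $e$ vanishes on all their $k$-th powers. Then $p(\widehat TY)=0$ for every null $Y$ and every $T$ in the grid, and hence for every complex $T$.

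Take $Z=\binom{Z_1}{Z_2}\in E^k$, with $Z_1$ of size $k\times k$ and $Z_2^\top Z_2$ invertible. Such $Z$ are dense. Choose an invertible $Y_1$ with $Y_1^\top Y_1=-Z_2^\top Z_2$. Then $Y=\binom{Y_1}{Z_2}$ is null, and $Z=\widehat TY$ for $T=Z_1Y_1^{-1}$. Thus $p(Z)=0$, and $p=0$. ∎

#### Step 3: Remove the dependence on the width

**Lemma 6 (Width-independent covering).** There is a family $\mathcal S$ of at most $k^d(kd)^{O(k^2)}$ admissible subspaces such that no nonzero polynomial of degree at most $d$ on $(\mathbb C^n)^k$ vanishes on $S^k$ for every $S\in\mathcal S$.

*Proof.* Put $K=2kd^2$ and $\kappa=2d^2-1$. For $j\le d$, a uniformly random $\kappa$-subset of $\{1,\dots,K\}$ contains a given $j$-subset with probability at least
$$
\Big(\frac{\kappa-d+1}{K}\Big)^j=k^{-j}\Big(1-\frac1{2d}\Big)^j\ge\frac{k^{-j}}2 .
$$
By a union bound, there is a family $\mathcal C_j$ of at most $2k^jj\ln K+1$ sets of size $\kappa$ such that every set of size at most $j$ lies in one of them. For each such set $C$, fix an injection $\pi$ from $C$ into its complement.

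*The family.* Split the $n$ coordinates into consecutive groups of size $K$, with the last group possibly shorter. Let $\mathbf e_{i,c}$ be the basis vector in group $i$ at position $c$. For $1\le b\le d+1$, let $E_b$ be the span of the first $b$ groups, and set
$$
I_{b,C}=\operatorname{span}\big\{\mathbf e_{i,c}+\sqrt{-1}\,\mathbf e_{i-1,\pi(c)}: i\ge b+2,\ c\in C\big\},
$$
using only coordinates that exist. These spanning vectors are isotropic and have disjoint supports outside $E_b$. So $I_{b,C}$ is isotropic and orthogonal to $E_b$.

Let $\mathcal S$ consist of the spaces
$$
S'\oplus I_{b,C},\qquad 1\le b\le d+1,\quad 0\le e\le d,\quad S'\in\mathcal E_e(E_b),\quad C\in\mathcal C_{d-e}.
$$
Lemma 5 applies because $\dim E_b=bK\ge4kd$ is even. Each member of $\mathcal S$ has form rank at most $k$. Since $n\ge(d+2)K^2$, its dimension is at most
$$
(d+1)K+\frac{\kappa n}K=(d+1)K+\frac nk-\frac nK\le\frac nk-2\le h.
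$$
Thus the members are admissible. The bound on $|\mathcal S|$ follows from $2^ek^{d-e}\le k^d$ and $\dim E_b\le(d+1)K$.

*Detection.* Let $p\ne0$ have degree at most $d$ in the entries of an $n\times k$ matrix. Give weight $i$ to each variable whose row is in group $i$. Let $\mathfrak m$ be a monomial of $p$ of least total weight.

Among groups $2,\dots,d+2$, some group $b+1$ contains no variable of $\mathfrak m$. Let $e$ be the degree of $\mathfrak m$ in the first $b$ groups. Choose $C\in\mathcal C_{d-e}$ containing the positions of all its remaining variables.

Restricting $p$ to $(E_b\oplus I_{b,C})^k$ amounts to the following substitution:

- keep the rows in the first $b$ groups, and the rows $(i,c)$ with $i\ge b+2$ and $c\in C$;
- replace the corresponding rows $(i-1,\pi(c))$ by $\sqrt{-1}$ times the rows $(i,c)$;
- set all other rows to zero.

Every monomial is fixed, killed, or sent to a multiple of a monomial of strictly larger weight. The monomial $\mathfrak m$ is fixed and has least weight, so nothing cancels it.

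The restriction therefore has a nonzero component of degree $e$ in the $E_b$ variables. Fix a point of $I_{b,C}^k$ at which this component is a nonzero form on $E_b^k$. By Lemma 5, the form is nonzero on $S'^k$ for some $S'\in\mathcal E_e(E_b)$. Scaling within $S'^k$ separates the components of different degrees, so $p$ does not vanish on $(S'\oplus I_{b,C})^k$. ∎

#### Step 4: Count the references

For each pair $S,S'\in\mathcal S$, take the space $L$ from Lemma 4 and the corresponding references from Lemma 1, with $R_0=W_{\rm pre}$. Their union $\mathcal R$ satisfies
$$
|\mathcal R|\le|\mathcal S|^2(kd)^{2k^2+2}=k^{2d}(kd)^{O(k^2)}.
$$

Suppose a complex form $p$ of degree $e\le d$ vanishes on all the gradients so obtained. By Lemma 4, $p(PQ^\top)$ vanishes on every $S^k\times S'^k$. Apply Lemma 6 first in $P$ and then in $Q$. It follows that $p$ vanishes on all matrices of rank at most $k$.

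By (1) and linear duality, the complex span of the powers $\langle G,W\rangle^e$ over these gradients contains $\mathcal P_{k,e}$. Lemma 1 and taking real parts give $\mathcal P_{k,e}\subseteq\mathcal V_k(\mathcal R)$. This proves the upper bound of Theorem 2. ∎

### B.2 Necessity

We first prove Theorem 3. There are finitely many choices of order and orientation for $b$ branches. Passing to subsequences, it suffices to treat one fixed choice.

#### Step 1: Bound the space of Taylor polynomials

Let $M=M_j(W-R)$, or $M_j((W-R)^\top)$, be the matrix probed by a branch. Each of its features, standardized or not, is a continuous function of
$$
q=v^\top Mu,\qquad \mu'=\mathbf 1^\top Mz,\qquad \nu=\operatorname{tr}(M^\top MS)+\operatorname{tr}(MT),
$$
where $z=\mathbf U\mathbf 1$, $S=\mathbf U\mathbf U^\top$ and $T=2\mathbf U\mathbf C^\top$. Collect $(R,z,S,T)$ over all branches into a parameter $\theta$, which has at most $4n^2b$ coordinates. In an approximating sequence, we may replace the continuous functions by polynomials.

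Let $J$ be the space of polynomials of degree at most $d$ in a matrix variable $E$. Let $j_Wf\in J$ be the degree-$d$ Taylor polynomial of $f(W+E)$, and write $\delta g=g(W+E)-g(W)$. The Taylor polynomial of a feature lies in the span of the truncations of
$$
(\delta q)^a(\delta\mu')^{a'}(\delta\nu)^{a''},\qquad a+a'+a''\le d.
$$
As a form of bidegree $(a,a)$ in $(u,v)$, the factor $(\delta q)^a$ has $\binom{n+a-1}{a}^2$ coefficients.

Put $r=b(\Gamma(d,n)-4n^2)$. We obtain polynomial maps $g_1,\dots,g_r$ from $(\theta,W)$ to $J$ such that every approximant $f$ with parameter $\theta$ satisfies
$$
j_Wf\in\operatorname{span}\{g_1(\theta,W),\dots,g_r(\theta,W)\}\qquad\text{for all }W.
$$

#### Step 2: Pass to the limit

For a given $\theta$, choose a maximal index set $\alpha$ for which $\omega_\alpha(\theta)=\bigwedge_{i\in\alpha}g_i(\theta,\cdot)$ is not identically zero. By maximality, $\omega=\omega_\alpha(\theta)$ satisfies
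$$
\omega(W)\wedge j_Wf=0\qquad\text{for all }W.\tag{6}
$$

The maps $\omega_\alpha(\theta)$ lie in a finite-dimensional space of polynomial maps, which we equip with a Euclidean norm. Let $\Sigma_\alpha$ be the closure of the set of normalized nonzero $\omega_\alpha(\theta)$. It is compact and semialgebraic, of dimension at most $4n^2b$.

Suppose the approximants converge to $f\in\mathcal H_d$. Along a subsequence, $\alpha$ is constant and the normalized maps converge to some $\omega\in\Sigma_\alpha$. Equation (6) is a system of linear differential equations whose polynomial coefficients converge. It passes to the limit in distributions, so $f$ satisfies (6) on $\Omega$.

For fixed $\omega\in\Sigma_\alpha$, choose $W\in\Omega$ with $\omega(W)\ne0$. The space $\{x\in J:\omega(W)\wedge x=0\}$ has dimension at most $|\alpha|\le r$, and $f\mapsto j_Wf$ is injective on $\mathcal H_d$. Hence the semialgebraic set of pairs $(\omega,f)$ satisfying (6) has dimension at most $4n^2b+r$. Projecting to $f$ and taking the union over $\alpha$ proves Theorem 3. ∎

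#### Step 3: Compare dimensions

Plain branches with the same reference, order and orientation can be merged. So $s$ references give at most $2ks$ branches. For $d\ge2$, we have $\Gamma(d,n)=(1+o(1))n^{2d}/d!^2$. By (2) and Theorem 3, the integer $2kN_k(d,n)$ is at least $\mathrm{Av}_k(d)$ for all large $n$.

Schur–Weyl duality gives $k^d=\sum_{\ell(\lambda)\le k}f^\lambda s_\lambda(k)$. By Cauchy–Schwarz and (F3),
$$
k^{2d}\le\mathrm{Av}_k(d)\sum_{\ell(\lambda)\le k}s_\lambda(k)^2=\mathrm{Av}_k(d)\binom{d+k^2-1}{d}\le\mathrm{Av}_k(d)\,(d+1)^{k^2}.
$$
This completes the proof of Theorem 2. ∎

## Appendix C. Proof of the Non-Universality Theorem

### C.1 The General Case

**Step 1: One equation for each reference and orientation.** Let $X=W-R$. Every permitted feature of a branch $M_j(X)\mathbf U+\mathbf C$ has the form
$$
f_v(X)=F(X^\top X,\,X^\top v,\,X^\top\mathbf 1)
$$
with $F$ continuous. For even $j$, the response depends only on $X^\top X$. For odd $j$ and no offset, it is $X$ times a function of $X^\top X$, so its projections, mean and squared norm have this form. An offset in a plain branch only adds a bias.

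Choose orthonormal $a_1,\dots,a_4\in\mathbb R^m$ orthogonal to $\mathbf 1$. Define
$$
\Lambda_{ij}=\langle(a_ia_j^\top-a_ja_i^\top)X,\nabla_W\rangle,\qquad D_R=\Lambda_{12}\Lambda_{34}-\Lambda_{13}\Lambda_{24}+\Lambda_{14}\Lambda_{23}.
$$
For a rotation $g$ fixing $\mathbf 1$, we have $f_v(gX)=f_{g^\top v}(X)$. For polynomial $F$, it follows that
$$
\Lambda_{ij}f_v=(v_i\partial_{v_j}-v_j\partial_{v_i})f_v,\qquad v_i=a_i^\top v.
$$
Operators in $v$ commute with operators in $W$, and the two factors of each product in $D_R$ have disjoint indices. The Plücker identity therefore gives $D_Rf_v=0$. Approximation extends this, in distributions, to continuous $F$.

The operator $D_R$ is nonzero. Let $[ij]$ denote the determinant formed from the first two entries of the rows $a_i^\top X$ and $a_j^\top X$. Then
$$
D_R[12]=-2\,[34].\tag{7}
$$
Transposition gives a nonzero operator $D_R'$ that annihilates the features of the other orientation.

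**Step 2: One equation for each network.** Let $\mathcal D_l$ be the span of the operators $W^\alpha\partial^\beta$, for multi-indices with $|\alpha|+|\beta|\le l$. Its dimension is $\binom{l+2mn}{2mn}$, and $D_R,D'_R\in\mathcal D_4$. Choose $l$, depending only on $s,m,n$, so that
$$
2s\,(\dim\mathcal D_l-\dim\mathcal D_{l-4})<\dim\mathcal D_l.
$$

Differential operators with polynomial coefficients have no zero divisors. So each of $\mathcal D_{l-4}D_R$ and $\mathcal D_{l-4}D'_R$ is a subspace of $\mathcal D_l$ of dimension $\dim\mathcal D_{l-4}$. For any $s$ references, these $2s$ subspaces have a nonzero intersection. Every network in the class is therefore annihilated by a unit vector of $\mathcal D_l$. By compactness of the unit sphere, so is every attribute that the class reaches.

**Step 3: A polynomial satisfying no such equation.** For each multi-index $\beta$ with $|\beta|\le l$, choose a finite grid $Z_\beta\subset\Omega$ on which no nonzero polynomial of degree at most $l$ vanishes. Take the grids pairwise disjoint. Hermite interpolation gives a polynomial $f$ with $\partial^{\beta'}f=\delta_{\beta\beta'}$ on $Z_\beta$ whenever $|\beta|,|\beta'|\le l$.

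If $\sum_\beta c_\beta(W)\partial^\beta\in\mathcal D_l$ annihilates $f$, then each $c_\beta$ vanishes on $Z_\beta$ and is zero. By Step 2, $f$ is not reached. This proves Theorem 4. ∎

### C.2 Special Case: The Minor of Section 4

Plain branches that probe $M_j(W)-M_j(W_*)$, in either orientation, have reference $0$ and an offset. Their features do not involve $\mathbf 1$. For $m,n\ge4$, we may therefore take the $a_i$ to be standard basis vectors.

Left and right rotations commute, so $D_0D_0'=D_0'D_0$ annihilates all these networks and their limits. By (7) and its transpose,
$$
D_0D_0'(W_{11}W_{22}-W_{12}W_{21})=4(W_{33}W_{44}-W_{34}W_{43})\neq0.
$$
Hence the minor is not reached.

## Appendix D. Proof of the Explained-Variance Formula

Decompose $p=p'+p''$ orthogonally, with $p'\in\mathcal P_{k,d}$. By (1) and (F1), $p''$ lies in the ideal generated by the minors of size $k+1$.

A plain network $f$ of order $k$ has polynomial growth and satisfies (4) on all of $\mathbb R^{m\times n}$. Hence $p''(\partial)f=0$ as a tempered distribution, and
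$$
\mathbb E\big[f(W)\,\mathrm{He}_{p''}(\Delta)\big]=\int f(W_{\rm pre}+\Delta)\,p''(-\partial)\gamma(\Delta)\,d\Delta=0.
$$

The Hermite polynomial associated with $\langle G,\cdot\rangle^d$ is a polynomial in $\langle G,\Delta\rangle$. Thus $\mathrm{He}_{p'}(W-W_{\rm pre})\in\mathcal P_k$. By (5), it is a finite combination of powers $q^e$ of projected responses.

Each such power is an $L^2$ limit of networks. To see this, approximate $x^e$ on $[-T,T]$ within $1/T$ by a piecewise linear function that is constant on each side of the interval, and let $T\to\infty$ using dominated convergence.

The projection of $\mathrm{He}_p$ onto the $L^2$ closure of the networks is therefore $\mathrm{He}_{p'}$. Since $p\mapsto\mathrm{He}_p$ is an isometry,
$$
\mathrm{EV}_k(d)=\mathbb E_p\|p'\|^2=\frac{\dim\mathcal P_{k,d}}{\dim\mathcal H_d}.
$$
The limit in Corollary 1 follows from (2) and $\dim\mathcal H_d\sim(mn)^d/d!$. ∎
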